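\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\T{\mathcal{T}}
\def\R{\mathbb{R}}
\def\Sym{\mathbb{S}}
\def\E{\mathbb{E}}
\def\pE{\widetilde{\mathbb{E}}}
\def\Diag{\textup{Diag}}
\def\trace{\textup{Tr}}
\def\sX{\mathsf{X}}
\def\sR{\mathsf{R}}
\def\sJ{\mathsf{J}}
\def\sN{\mathsf{N}}

\begin{document}

\title[Limits of verifiable conditions for low-rank recovery]{Limits of Verifiable Sufficient Conditions\\ for Low-rank Matrix Recovery\\ from Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear transformation from $\R^{m\times n}$ to $\R^p$, $m\le n$, is $s$-good if nuclear norm minimization recovers every matrix of rank at most $s$ from its image. A Gaussian transformation is $s$-good with high probability once $p\ge Csn$. We study the cost of verifying this. First, let $m=n$ and let $p$ and $s$ be fixed powers of $n$ with $sn^{1+\epsilon}\le p\le s^{2/3}n^{4/3-\epsilon}$. Assuming the hypergraph planted clique conjecture, we show that no polynomial-time sufficient condition for $s$-goodness accepts half of the Gaussian transformations. Second, without any complexity assumption, we treat all semidefinite conditions on the Gram matrix which guarantee $s$-goodness with a given noise amplification constant $\beta$. For polynomially bounded $\beta\ge2\sqrt s$ and $Csn\le p\le cmn/\log n$, the smallest such condition accepting half of the Gaussian transformations has size $\exp(s^2mn/p)$, up to polynomial factors and logarithmic factors in the exponent. For $m=n$ and $n\le p\le n^{2-\epsilon}$, the size remains superpolynomial even when $s=1$ and $\beta=\exp(n^{\epsilon/3})$.
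\end{abstract}

\maketitle

\section{Introduction}

In \emph{low-rank matrix recovery (LMR)} one observes $b=\A W$, where $\A:\R^{m\times n}\to\R^p$ is a linear transformation and $W$ has small rank. The standard estimate of $W$ is obtained by \emph{nuclear norm minimization (NNM)} \cite{RFP}:
\begin{equation}\label{nnm}
\min\ \|X\|_\ast\qquad{\rm s.t.}\quad \A X=b.
\end{equation}
The transformation is \emph{$s$-good} if (\ref{nnm}) recovers every $W$ of rank at most $s$. For $m\le n$, a Gaussian transformation with $p\ge Csn$ is $s$-good with high probability \cite{CP}. This gives no proof that the transformation actually drawn is $s$-good. For that one needs a \emph{verifiable} sufficient condition.

In \emph{sparse signal recovery (SSR)}, Juditsky and Nemirovski \cite{JN} gave such a condition. It is a linear program, and it certifies random sensing matrices up to sparsity about $\sqrt p$. Kong, Tun\c{c}el and Xiu \cite{KTX} carried their theory to LMR. They characterized $s$-goodness by a $G$-number $\hat\gamma_s$ and proposed to bound this number by convex optimization, but their program is semi-infinite. Juditsky, K{\i}l{\i}n\c{c} Karzan and Nemirovski \cite{JKN} gave two tractable conditions. They showed that the first certifies only $s=O(1)$ when the null space has proportional dimension, and left the limits of the second open. The underlying question is whether \emph{any} tractable condition certifies a typical transformation with far fewer than $mn$ measurements.

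Earlier evidence mostly concerns the \emph{restricted isometry property (RIP)} in SSR. Wang, Berthet and Plan \cite{WBP} derived average-case hardness of certifying RIP from assumptions of planted clique type. Ding, Kunisky, Wein and Bandeira \cite{DKWB} found the tradeoff between time and sparsity, with a lower bound for low-degree polynomials. For refuting random quadratic systems, Hsieh and Kothari \cite{HK} proved low-degree lower bounds and a sum-of-squares lower bound at degree four. Hardness of RIP does not imply hardness of $s$-goodness. A low-rank matrix whose norm is distorted by a constant factor violates RIP, whereas a violation of $s$-goodness must lie in the null space.

We give two negative answers. The first covers all polynomial-time algorithms and assumes the hypergraph planted clique conjecture. For $n\times n$ matrices, with $p$ and $s$ fixed powers of $n$, it shows that $s$-goodness of a Gaussian transformation cannot be certified when $sn^{1+\epsilon}\le p\le s^{2/3}n^{4/3-\epsilon}$. For example, with $p=n^{1.3}$ the transformation recovers all matrices of rank up to $cn^{0.3}$, and one cannot certify that it recovers rank one.

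The second answer is unconditional and reaches almost to $p=mn$. It covers every condition expressed by a semidefinite feasibility problem in the Gram matrix $\A^\ast\A$ which guarantees a noise amplification constant $\beta$. For polynomially bounded $\beta\ge 2\sqrt s$ and $Csn\le p\le cmn/\log n$, the least size $M$ of such a condition accepting half of the Gaussian transformations satisfies
\begin{equation}\label{law}
\frac{c}{\log n}\cdot\frac{s^2mn}{p}-C\log n\ \le\ \log M\ \le\ C\Big(1+\frac{s^2mn}{p}\Big)\log^2n .
\end{equation}
So polynomial size requires $p=\Omega(mn/\log^2n)$ already for $s=1$. The lower bound deteriorates only with $\log\beta$. For this reason it covers every semidefinite implementation of the scheme of \cite{JN,KTX,JKN}, with no stability assumption. Translated back to SSR, it extends the square-root barrier for Gaussian matrices to the same class of conditions.

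Lower bounds for general semidefinite formulations were proved by Lee, Raghavendra and Steurer \cite{LRS}. Exponential bounds have recently appeared for constraint satisfaction \cite{KL} and for matching \cite{OAI}; see also \cite{GHR} for separable states. We do not use these results. Our dual solution comes from the pseudo-calibration method of \cite{BHKKMP}, applied to the negatively spiked Wishart model used in \cite{BKW,DKWB}. The main step is to prove that it is nearly positive. We reveal the measurements along a Brownian motion and bound the growth of the negative part of a moment matrix.

Section 2 contains the definitions. Section 3 gives the reduction from planted cliques. Sections 4 and 5 prove the lower and upper bounds in (\ref{law}), and do not depend on Section 3.

Throughout, $1\le s\le m\le n$ and $n\ge2$. We write $\|X\|$, $\|X\|_F$ and $\|X\|_\ast$ for the operator, Frobenius and nuclear norms, $\|X\|_{s,\ast}$ for the sum of the $s$ largest singular values, and $|x|$ for the Euclidean norm. The symmetric and the positive semidefinite matrices of order $k$ form $\Sym^k$ and $\Sym^k_+$. We split a symmetric matrix into its positive and negative parts as $\Gamma=\Gamma_+-\Gamma_-$, so that $\|\Gamma_-\|_F$ is its distance to the semidefinite cone. The letters $c,C$ denote positive constants, absolute unless a dependence is indicated; in (\ref{law}) they depend on the exponent in the bound on $\beta$. A \emph{Gaussian transformation} into $\R^p$ has independent $N(0,1/p)$ entries.

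\section{Preliminaries}

\subsection{Definitions}

\begin{Definition}[\cite{KTX}]
A linear transformation $\A$ is \emph{$s$-good} if every $W$ of rank at most $s$ is the unique solution of (\ref{nnm}) with $b=\A W$. The \emph{$G$-number} $\hat\gamma_s(\A,\beta)$ is the least $\gamma\ge0$ such that
\begin{equation}\label{gnum}
\|X\|_{s,\ast}\le\beta\,|\A X|+\gamma\|X\|_\ast\qquad\mbox{for all }X\in\R^{m\times n}.
\end{equation}
We write $\hat\gamma_s(\A)$ when (\ref{gnum}) is required only for $\A X=0$.
\end{Definition}

This is the form given in \cite[Theorem 2.7]{KTX}. By \cite[Theorem 3.2]{KTX}, $\A$ is $s$-good if and only if $\hat\gamma_s(\A)<1/2$. The constant $\beta$ controls the amplification of measurement noise. Note that $\hat\gamma_s(\A,\beta)$ depends only on $\A^\ast\A$.

\begin{Definition}
A \emph{semidefinite set of size $M$} is a set of the form
$$\{Q:\ \mathcal L(Q,u)\succeq0\mbox{ for some $u$ with }(Q,u)\in\mathcal F\},$$
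where $\mathcal F$ is an affine space and $\mathcal L$ is an affine map into $\Sym^M$. An \emph{$(s,\beta)$-condition of size $M$} is a semidefinite set $\C\subseteq\Sym^{mn}_+$ of size $M$ such that $\hat\gamma_s(Q^{1/2},\beta)<1/2$ for every $Q\in\C$. It \emph{accepts} $\A$ if $\A^\ast\A\in\C$.
\end{Definition}

Every accepted transformation is $s$-good. The coefficients of $\mathcal L$ and $\mathcal F$ are arbitrary real numbers independent of $\A$. They need not be bounded or computable.

We shall often use the following fact \cite{DS}. For $a\le b$, with probability at least $1-2e^{-t^2/2}$, the $a$ singular values of a standard Gaussian $a\times b$ matrix lie in
\begin{equation}\label{sv}
\big[\sqrt b-\sqrt a-t,\ \sqrt b+\sqrt a+t\big].
\end{equation}

\subsection{Basic properties of semidefinite conditions}

The scheme of \cite{JN,KTX,JKN} seeks a transformation $\B$ for which $T=I-\B^\ast\A$ satisfies
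\begin{equation}\label{scheme}
\max\{\|TX\|_{s,\ast}:\ \|X\|_\ast\le1\}<1/2 .
\end{equation}
To make this tractable, one replaces (\ref{scheme}) by $T\in\T$, where $\T$ is a tractable set of maps satisfying (\ref{scheme}). Such conditions come with a polynomial $\beta$ automatically.

\begin{Proposition}\label{cover}
Let $\T$ be a semidefinite set of size $M$ whose elements satisfy (\ref{scheme}). There is an $(s,2m\sqrt s)$-condition of size $M+2mn$ which accepts $\A$ whenever the nonzero singular values of $\A$ are at least $1$ and $I-\B^\ast\A\in\T$ for some $\B$.
\end{Proposition}
\noindent\textbf{Proof.} Take
$$\C=\{Q:\ (I-T)^\ast(I-T)\preceq4m^2Q\mbox{ for some }T\in\T\}.$$
A Schur complement gives the size. For $Q\in\C$ we have $\|X\|_{s,\ast}\le\|TX\|_{s,\ast}+2m\sqrt s\,|Q^{1/2}X|$, so $\C$ is an $(s,2m\sqrt s)$-condition. By (\ref{scheme}), $\|TX\|_F\le\sqrt m\|TX\|\le\frac m2\|X\|_F$, and hence $\|I-T\|\le2m$. If $I-T=\B^\ast\A$, then $I-T$ also vanishes on the null space of $\A$. Therefore $(I-T)^\ast(I-T)\preceq4m^2\A^\ast\A$. \qed

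The next lemma is the standard factorization property; see \cite{GPT}.

\begin{Lemma}\label{factor}
Let $\C\subseteq\Sym^k$ be a nonempty semidefinite set of size $M$, and let $\Omega\subseteq\R^k$. Suppose $y^TQy\ge\eta$ for all $Q\in\C$ and $y\in\Omega$. Then there are $S(Q),V(y)\in\Sym_+^{M+1}$ with $y^TQy-\eta=\langle S(Q),V(y)\rangle$ for all such $Q$ and $y$.
\end{Lemma}
\noindent\textbf{Proof.} Restrict $(Q,u)$ to the affine hull of the feasible set, and compress $\mathcal L$ to its range at a relative interior point. The description is then strictly feasible. Conic duality gives $V_1(y)\succeq0$ and $v_0(y)\ge0$ such that $y^TQy-\eta=\langle\mathcal L(Q,u),V_1(y)\rangle+v_0(y)$ for all feasible $(Q,u)$. Take $S=\mathcal L\oplus1$ and $V=V_1\oplus v_0$. \qed

\section{$S$-goodness and planted cliques}

We use the following conjecture; see \cite{BB,LZ}. In a random $\ell$-uniform hypergraph, each hyperedge is present independently with probability $1/2$.

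\vskip2mm\noindent\textbf{Hypergraph Planted Clique (HPC) Conjecture.} Fix $\ell\ge3$ and $\epsilon>0$. No randomized polynomial-time algorithm distinguishes, with advantage bounded away from zero, a random $\ell$-uniform hypergraph on $\nu$ vertices from one with a clique planted on a random set of $\lceil\nu^{1/2-\epsilon}\rceil$ vertices.
\vskip2mm

A \emph{certifier} for a property is an algorithm which accepts only transformations with that property, and which accepts a Gaussian transformation with probability at least $1/2$ for all large $n$.

\begin{Theorem}\label{hpc}
Assume the HPC Conjecture. Fix $1<\alpha<2$, and let $m=n$ and $p=\lfloor n^\alpha\rfloor$.

(i) Let $s=\lfloor n^\vartheta\rfloor$, where $0\le\vartheta<\alpha-1$ and $3\alpha<4+2\vartheta$. Then there is no polynomial-time certifier for $s$-goodness. In particular, there is none for $1$-goodness if $\alpha<4/3$.

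(ii) If $0<\kappa<(2-\alpha)/4$, there is no polynomial-time certifier for $\hat\gamma_1(\A,n^\kappa)<1/2$.
\end{Theorem}

A clique naturally gives a low-rank matrix with a large image, while we need one with a small image. We shall arrange that the large image is nearly parallel to the image of a second low-rank matrix, and subtract.

\vskip2mm\noindent\textbf{Proof.} For (ii), put $\vartheta=0$. Fix a large integer $h$ and set
$$a=\lceil\alpha h\rceil+1,\qquad g=\lfloor\vartheta h\rfloor,\qquad\ell=a+2h,\qquad\epsilon=1/h .$$
Then $g<h$ and $g+h\le a\le2h$. Given an $\ell$-uniform hypergraph on $\nu$ vertices, fix $\ell$ disjoint classes of $q=\lfloor\nu/\ell\rfloor$ vertices. Let $n=3q^h$. Then $q^g\le s$, and $p\le q^a$ for large $q$.

\emph{The transformation.} Form a $q^a\times q^{2h}$ matrix $Y$. A row is a choice of one vertex from each of the first $a$ classes, and a column is such a choice from the other classes. The entries are absolute values of independent standard Gaussians, with sign $+$ if the corresponding hyperedge is present and $-$ otherwise. Let $O=I\otimes O'$ act on $\R^{q^{a-g-h}}\otimes\R^{q^{g+h}}=\R^{q^a}$, where $O'$ is a uniformly random orthogonal matrix.

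Inside $\R^{n\times n}$ take three blocks with disjoint rows and disjoint columns, of shapes $q^{a-h}\times q^h$, $q^h\times q^h$ and $q^h\times q^h$. Identify them with $\R^{q^a}$, $\R^{q^{2h}}$ and $\R^{q^{2h}}$, using the last $h$ tensor indices as the column index. Let $\sqrt p\,\A$ act on these blocks by matrices $A_0,A_1,A_2$. We take $A_0$, $A_2$, all coefficients outside the blocks, and an auxiliary matrix $Z$ to be independent and standard Gaussian, and put
$$A_1=\omega^{-1}A_0OY+(I-\omega^{-2}A_0A_0^T)^{1/2}Z,\qquad\omega=2\|A_0\| .$$

Without a planted clique, $Y$ is standard Gaussian. Given $A_0$ and $O$, the columns of $A_1$ are then independent $N(0,I)$ vectors. So $\A$ is a Gaussian transformation.

\emph{The planted case.} Let $S_1,\dots,S_\ell$ be the intersections of the clique with the classes. All estimates below hold with probability $1-o(1)$, with constants depending on $h$. Each $S_i$ has at least $cq^{1/2-\epsilon}$ elements. Let $x_0$ and $X_1$ be the indicator vectors of $S_1\times\dots\times S_a$ and $S_{a+1}\times\dots\times S_\ell$, scaled to unit length. Then
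$$YX_1=\mu x_0+z,\qquad\mu^2=\frac2\pi\prod_{i=1}^\ell\#S_i,$$
where, given the clique, $z$ has independent centered entries of variance at most $1$.

As a matrix, $X_1$ has rank one. The matrix $X_0:=Ox_0$ is the Kronecker product of a unit column vector and a uniformly random $q^g\times q^h$ matrix of unit Frobenius norm. Its rank is at most $q^g\le s$, and $\|X_0\|_\ast\ge q^{g/2}/2$ by (\ref{sv}).

Put $\sigma=\omega/\mu$. By (\ref{sv}), $\omega\le6q^{a/2}$. Since $a\le\alpha h+2$ and $\ell\le4h$,
\begin{equation}\label{sigma}
\sigma^2\le Cq^{a/2-h+\epsilon\ell}\le Cn^{\alpha/2-1+5/h}.
\end{equation}
The main terms cancel in
$$\xi:=A_0X_0-\sigma A_1X_1=-\mu^{-1}A_0Oz-\sigma(I-\omega^{-2}A_0A_0^T)^{1/2}ZX_1 .$$
Given the clique, $A_0$ and $O$, the expectation of $|\xi|^2$ is at most $2\sigma^2p$. Hence $|\xi|\le\sigma\sqrt p\log n$.

For (ii), substitute $X=\Diag(X_0,-\sigma X_1,0)$ in (\ref{gnum}). This gives
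$$\hat\gamma_1(\A,n^\kappa)\ge\frac{1-n^\kappa\sigma\log n}{1+\sigma},$$
which tends to $1$ by (\ref{sigma}) if $h$ is large enough.

For (i), we remove the residual with the third block. By (\ref{sv}), the $p$ singular values of $A_2$ are at least $q^h/2$. So there is an $X_2$ with $A_2X_2=-\xi$ and $\|X_2\|_\ast\le2q^{-h/2}|\xi|$. The matrix $X=\Diag(X_0,-\sigma X_1,X_2)$ satisfies $\A X=0$, and
$$(\sigma+\|X_2\|_\ast)^2\le Cn^{3\alpha/2-2+5/h}\log^2n,\qquad\|X_0\|_\ast^2\ge cn^{\vartheta-1/h}.$$
Choose $h$ with $6/h<\vartheta+2-3\alpha/2$. Then $\|X\|_{s,\ast}\ge\|X_0\|_\ast>\|X\|_\ast/2$, so $\A$ is not $s$-good.

In both cases a certifier accepts with probability at least $1/2$ without a clique, and $o(1)$ with one. This contradicts the conjecture. \qed

We have described the reduction with real numbers. It also applies when the entries of $\A$ are rounded to polynomially many, and at least $10\log_2n$, binary places. Rounding changes $\xi$ and the singular values of $A_2$ by $O(n^{-6})$, and $X_2$ can be chosen after rounding.

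\section{$S$-goodness and the size of semidefinite conditions}

\begin{Theorem}\label{lower}
There are absolute constants $c,C>0$ with the following property. Let $\sqrt s\le\beta<\infty$, let $\tau=\log(2\beta/\sqrt s)$, and suppose $sn\le p\le cmn/\tau$. If an $(s,\beta)$-condition of size $M$ accepts a Gaussian transformation $\R^{m\times n}\to\R^p$ with probability at least $1/2$, then
$$\log M\ \ge\ c\,\frac{s^2mn}{p\,\tau}-C\log(n\beta).$$
\end{Theorem}

For instance, let $m=n$, $s=1$ and $n\le p\le n^{2-\epsilon}$, with $n$ large. Even for $\beta=\exp(n^{\epsilon/3})$, the theorem gives $\log M\ge cn^{2\epsilon/3}$.

By Lemma \ref{factor}, a small condition writes $|\A y|^2-\eta$ as $\langle S,V(y)\rangle$ for unit matrices $y$ of low rank. We construct a linear functional which is nearly positive on $V$ and nearly zero on $|\A y|^2$.

\subsection{A nearly positive functional}

Let $y$ be a finitely supported random unit vector in $\R^k$. Its \emph{overlap} is $r=\langle y,y'\rangle$, where $y'$ is an independent copy. Let $\xi\sim N(0,I_p)$, let $B_t$ be a standard Brownian motion in $\R^{p\times k}$, and take these to be independent of each other and of $y$. Put
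$$Z_t=\int_0^te^{-u/2}\,dB_u,\qquad I_0=1,\qquad I_j(t)=\int_0^tI_{j-1}(u)\,\xi^T(dZ_u)\,y .$$
Fix an integer $D\ge1$. For a scalar or matrix function $f$, define
$$\pE_tf=\E_{y,\xi}\Big[f(y)\sum_{j=0}^{2D}(-{\rm i})^jI_j(t)\Big],\qquad{\rm i}=\sqrt{-1}.$$
Since $I_j$ is homogeneous of degree $j$ in $\xi$, odd $j$ contribute nothing. So $\pE_tf$ is real. It is random through $B$.

\begin{Lemma}\label{core}
For each $K\ge1$ there is a $C_K$ with the following property. Suppose that
$$D\le p,\qquad k\ge C_K\,p(1+t),\qquad\E r^{2D}\le(KD/k)^D.$$
If $V(y)\succeq0$ and $\|V(y)\|_F\le\bar V$ on the support of $y$, then
$$\E\,\|(\pE_tV)_-\|_F^2\le4\bar V^2e^{-D/2}.$$
\end{Lemma}

The squared distance to a set is a classical Lyapunov function in stochastic viability theory \cite{BPQR}. We use the squared distance to the semidefinite cone.

\vskip2mm\noindent\textbf{Proof.} Put $\rho=\sqrt{KD/k}$, $\theta=30\rho$, $b=2D/\theta$ and $\lambda=4\theta$. Taking $C_K$ large, we may assume $\lambda^2\le1/2$ and $D\le k$.

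\emph{Step 1: a finite-dimensional algebra.} Let $x\in\R^k$ and $\zeta\in\R^p$ be variables. Let $H_\gamma(\zeta)$ be the monic Hermite polynomials, so that $(\zeta_i-\partial_i)H_\gamma=H_{\gamma+1_i}$ with $\partial_i=\partial/\partial\zeta_i$. The polynomials $x^\alpha H_\gamma$ with $|\gamma|\le|\alpha|$ span an algebra; here $|\cdot|$ is the degree of a multi-index. Let $\mathcal P$ be its quotient by the terms with $|\alpha|>2D$. We declare the basis
$$\phi_{\alpha\gamma}=\Big(\frac{b^{|\alpha|}\lambda^{|\gamma|}}{\alpha!\,\gamma!}\Big)^{1/2}x^\alpha H_\gamma,\qquad|\gamma|\le|\alpha|\le2D,$$
orthonormal. The following operators, as well as $\partial_i$, act on $\mathcal P$:
$$\sX_e=x_e,\qquad\sJ_{ie}=x_e\partial_i,\qquad\sR_{ie}=x_e(\zeta_i-\partial_i),\qquad\sN=\sum_i(\zeta_i-\partial_i)\partial_i .$$
We have $\sN\phi_{\alpha\gamma}=|\gamma|\phi_{\alpha\gamma}$. The operators $\sX_e$, $\partial_i$ and $\sR_{ie}$ are weighted shifts. Their squared weights at $\phi_{\alpha\gamma}$ are $(\alpha_e+1)/b$, $\lambda\gamma_i$ and $(\alpha_e+1)(\gamma_i+1)/(b\lambda)$, unless the image is truncated to zero. Summing the weights gives
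\begin{equation}\label{ops}
\begin{array}{lll}
\sum\sX_e\sX_e^T\preceq\theta I,\quad&\sum\partial_i\partial_i^T\preceq3\lambda pI,\quad&\sum\sR_{ie}\sR_{ie}^T\preceq\sN/4,\\[1mm]
\sum\sX_e^T\sX_e\preceq(3k/b)I,\quad&\sum\partial_i^T\partial_i=\lambda\sN,&\sum\sJ_{ie}\sJ_{ie}^T\preceq12\theta^2pI .
\end{array}
\end{equation}
Let $M$ be the order of $V$, and let these operators act on $\R^M\otimes\mathcal P$ through the second factor. For a symmetric $S$, writing a sum as a block row times a block column gives
$$\Big\|\sum_jA_jSA_j^T\Big\|_F^2\le\Big\|\sum_jA_jA_j^T\Big\|\ \trace\Big(S^2\sum_jA_j^TA_j\Big).$$
With $E(S):=\trace(S^2\sN)$, the relations (\ref{ops}) therefore yield
\begin{gather}
\Big\|\sum_i\partial_iS\partial_i^T\Big\|_F^2\le48\theta^2p\,E(S),\qquad\Big\|\sum_e\sX_e^TS\sX_e\Big\|_F^2\le1350K\|S\|_F^2,\label{est1}\\
2\sum_{i,e}\big(\|S\sR_{ie}\|_F^2+\|S\sJ_{ie}\|_F^2\big)\le\tfrac12E(S)+24\theta^2p\|S\|_F^2 .\label{est2}
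\end{gather}

\emph{Step 2: the moment matrix.} Define a linear map $\Lambda_t:\mathcal P\to\Sym^M$ by
$$\Lambda_t(x^\alpha H_\gamma)=\E_{y,\xi}\Big[V(y)\,y^\alpha\,({\rm i}e^{-t/2}\xi)^\gamma\sum_{j=0}^{2D-|\alpha|}(-{\rm i})^jI_j(t)\Big].$$
This is real by parity in $\xi$, and $\Lambda_t(1)=\pE_tV$. Since $dI_j=e^{-t/2}I_{j-1}\sum\xi_iy_e\,dB_{ie}$,
\begin{equation}\label{zakai}
d\Lambda_t(f)=-\tfrac12\Lambda_t(\sN f)\,dt-\sum_{i,e}\Lambda_t(\sR_{ie}f)\,dB_{ie}.
\end{equation}
Let $\Gamma$ and $\Delta$ be the symmetric matrices on $\R^M\otimes\mathcal P$ representing the forms
$$(f,g)\mapsto\Lambda_t(fg)\qquad\mbox{and}\qquad(f,g)\mapsto\Lambda_t\big((|x|^2-1)fg\big).$$
Thus $\sum_e\sX_e^T\Gamma\sX_e=\Gamma+\Delta$. The product rules
$$\sN(fg)=(\sN f)g+f\,\sN g-2\sum_i\partial_if\,\partial_ig,\qquad\sR_{ie}(fg)=f\,\sR_{ie}g-(\sJ_{ie}f)g$$
turn (\ref{zakai}) into
\begin{equation}\label{sde}
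d\Gamma=\Big(\sum_i\partial_i^T\Gamma\partial_i-\frac{\sN\Gamma+\Gamma\sN}2\Big)dt+\sum_{i,e}W_{ie}\,dB_{ie},\qquad W_{ie}=\sJ_{ie}^T\Gamma-\Gamma\sR_{ie}.
\end{equation}
Each $W_{ie}$ is symmetric. Multiplication by $|x|^2-1$ commutes with $\sN$ and $\sR_{ie}$, so $\Delta$ satisfies the same equation as $\Gamma$.

\emph{Step 3: the initial values.} Since $\E({\rm i}\xi)^\gamma=H_\gamma(0)$, we have $\Lambda_0(f)=\E[V(y)f(y,0)]$ when $f$ has $x$-degree at most $2D$. Let $v_a(y)$ be the vector of the values $\phi_{\alpha\gamma}(y,0)$ with $|\alpha|=a$. Then
$$|\langle v_a(y),v_a(y')\rangle|\le\frac{(b|r|)^a}{a!}\sum_\gamma\frac{\lambda^{|\gamma|}H_\gamma(0)^2}{\gamma!}=\frac{(b|r|)^a}{a!}(1-\lambda^2)^{-p/2}.$$
At time $0$, the block of $\Gamma$ with $x$-degrees $(a,a')$ is $\E[V\otimes v_av_{a'}^T]$ if $a+a'\le2D$, and zero otherwise. For $D\le j\le2D$, the squared Frobenius norms of the blocks with $a+a'=j$ sum to at most
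$$\bar V^2(1-\lambda^2)^{-p}\,\frac{(2b)^j}{j!}\,\E|r|^j\le\bar V^2e^{2\lambda^2p}\Big(\frac{2eb\rho}D\Big)^j\le\bar V^2e^{2\lambda^2p-j}.$$
The blocks with $a,a'\le D$ form a positive semidefinite matrix, and every other nonzero block has $D<a+a'\le2D$. Since $|y|=1$, the matrix $-\Delta$ consists of the blocks with $a+a'\in\{2D-1,2D\}$. Hence
\begin{equation}\label{init}
\|\Gamma_-\|_F^2+\|\Delta\|_F^2\le4\bar V^2e^{2\lambda^2p-D}\qquad\mbox{at time }0.
\end{equation}

\emph{Step 4: growth of the negative part.} We apply It\^o's formula to $\|\Gamma_-\|_F^2$. In an eigenbasis of $\Gamma$, its second-order term is $\sum_{i,e}\sum_{\mu,\nu}w_{\mu\nu}(W_{ie})_{\mu\nu}^2$. Here $w_{\mu\nu}$ is $1$ if both eigenvalues are negative, $0$ if neither is, and $a/(a+a')$ if they are $-a<0$ and $a'\ge0$.

To justify this, replace $u\mapsto u_-^2$ by a smooth average $\varphi_\delta$ of the functions $u\mapsto(u+u')_-^2$, $0\le u'\le\delta$. The Hessian of $\trace\,\varphi_\delta(\Gamma)$ is given by the divided differences of $\varphi_\delta'$ \cite[Section V.3]{Bh}. They lie in $[0,2]$ and converge pointwise to $2w_{\mu\nu}$. All moments of $\Gamma$ are finite, so dominated convergence applies.

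Fix $i,e$ and omit them from the notation. If the eigenvalues at $\mu$ and $\nu$ are $-a<0$ and $a'$, then $W_{\mu\nu}=a'\sJ_{\nu\mu}+a\sR_{\mu\nu}$. For $a'\ge0$, the Cauchy--Schwarz inequality gives
$$\frac{2a}{a+a'}W_{\mu\nu}^2\le2aa'\sJ_{\nu\mu}^2+2a^2\sR_{\mu\nu}^2 .$$
For $a'<0$ we use $W_{\mu\nu}^2\le2a'^2\sJ_{\nu\mu}^2+2a^2\sR_{\mu\nu}^2$. It follows that
$$\sum_{\mu,\nu}w_{\mu\nu}W_{\mu\nu}^2\le2\langle\Gamma_-,\sJ^T\Gamma_+\sJ\rangle+2\|\Gamma_-\sJ\|_F^2+2\|\Gamma_-\sR\|_F^2 .$$
Put $Y=\sum_i\partial_i\Gamma_-\partial_i^T$. Summed over $i$ and $e$, the first term on the right is
$$2\Big\langle Y,\sum_e\sX_e^T\Gamma_+\sX_e\Big\rangle=2\Big\langle Y,\ \Gamma+\Delta+\sum_e\sX_e^T\Gamma_-\sX_e\Big\rangle .$$
The gradient of $\|\Gamma_-\|_F^2$ is $-2\Gamma_-$. So the drift in (\ref{sde}) contributes $-2E(\Gamma_-)-2\langle Y,\Gamma\rangle$. The two terms $\langle Y,\Gamma\rangle$ cancel, which removes all dependence on $\Gamma_+$. By (\ref{est2}), the drift of $\|\Gamma_-\|_F^2$ is at most
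$$-\tfrac32E(\Gamma_-)+24\theta^2p\|\Gamma_-\|_F^2+2\|Y\|_F\Big\|\Delta+\sum_e\sX_e^T\Gamma_-\sX_e\Big\|_F .$$
By (\ref{est1}), the last term is at most $E(\Gamma_-)+96\theta^2p\,(\|\Delta\|_F^2+1350K\|\Gamma_-\|_F^2)$.

Similarly, the drift of $\|\Delta\|_F^2$ is
$$-2E(\Delta)+2\Big\langle\sum_i\partial_i\Delta\partial_i^T,\Delta\Big\rangle+\sum_{i,e}\|\sJ_{ie}^T\Delta-\Delta\sR_{ie}\|_F^2\le72\theta^2p\|\Delta\|_F^2 .$$
Gronwall's inequality and (\ref{init}) now give, at time $t$,
$$\E\|\Gamma_-\|_F^2\le4\bar V^2\exp\big(-D+CK\theta^2p(1+t)\big).$$
Since $\theta^2p=900KDp/k$, the exponent is at most $-D/2$ for large $C_K$. Finally, $\pE_tV$ is a principal submatrix of $\Gamma$, so its distance to the semidefinite cone is at most $\|\Gamma_-\|_F$. \qed

\subsection{From overlaps to size}

\begin{Proposition}\label{sphere}
For each $K\ge1$ there is a $C_K'$ with the following property. Let $0<\eta\le1$, $1\le D\le p$ and $k\ge C_K'\,p\log(2/\eta)$. Let $y$ be a finitely supported random unit vector in $\R^k$ with $\E r^{2j}\le(Kj/k)^j$ for $1\le j\le D$. Let $\C\subseteq\Sym^k$ be a semidefinite set of size $M$ such that $y^TQy\ge\eta$ for all $Q\in\C$ and all $y$ in the support. If a Gaussian transformation $G:\R^k\to\R^p$ satisfies $G^TG\in\C$ with probability at least $1/4$, then
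$$e^{D/4}\le2000\,(2M+3)\,k/\eta .$$
\end{Proposition}
\noindent\textbf{Proof.} By Lemma \ref{factor}, whenever $G^TG\in\C$ we have
\begin{equation}\label{ident}
|Gy|^2-\eta=\langle S_G,V(y)\rangle,\qquad S_G\succeq0,\quad V(y)\succeq0 .
\end{equation}
Restricting to the range of $\E V$ and applying a congruence, we may assume $\E V=I$. Averaging (\ref{ident}) over $y$ then shows that $\trace\,S_G\le\|G\|_F^2$.

Now condition $y$ on $\trace\,V(y)\le2(M+1)$. This event has probability at least $1/2$, so the overlap bounds hold with $4K$ in place of $K$. Apply Lemma \ref{core} to $V'=V\oplus yy^T$, with $\bar V=2M+3$ and $e^{-t}=\eta/200$. The entries of $Z_t$ are independent Gaussians of variance $v=1-e^{-t}$, so we may take $G=Z_t/\sqrt{pv}$.

We need two moments. The iterated integrals of different orders are orthogonal. Hence $\E\,\pE_t1=1$ and
$${\rm Var}(\pE_t1)=\sum_{j=1}^Dv^{2j}\,\frac{\E\langle\xi,\xi'\rangle^{2j}}{(2j)!}\,\E r^{2j}\le\sum_{j=1}^D\frac{(3p/2)^j}{j!}\Big(\frac{4Kj}k\Big)^j\le\frac1{100},$$
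where $\xi'$ is an independent copy of $\xi$. Also $\E_\xi I_2=(|Z_ty|^2-pv)/2$, and $|Z_ty|^2$ has variance $2pv^2$. So $U:=\pE_t|Gy|^2$ has mean
$$\E U=\frac{pv-pv^2}{pv}=\frac\eta{200}.$$

Suppose the conclusion fails. Then $\varepsilon:=10\bar Ve^{-D/4}$ satisfies $k\varepsilon\le\eta/200$. We have $U\ge-\|G\|_F^2\|(\pE_tV')_-\|_F$ and $\E\|G\|_F^4\le3k^2$. Lemma \ref{core} gives $\E U_-\le k\varepsilon$, and thus $\E U_+\le\eta/100$. By the inequalities of Markov and Chebyshev, each of the events
$$\pE_t1\ge\tfrac12,\qquad U\le\tfrac\eta4,\qquad\|(\pE_tV')_-\|_F\le\varepsilon,\qquad\|G\|_F^2\le25k$$
fails with probability at most $1/25$. So with positive probability they all hold together with (\ref{ident}). Applying $\pE_t$ to (\ref{ident}), we obtain
$$-\eta/4\ge U-\eta\,\pE_t1=\langle S_G,\pE_tV\rangle\ge-25k\varepsilon\ge-\eta/8,$$
a contradiction. \qed

Proposition \ref{sphere} asks for overlaps as small as those of a uniform unit vector. A random projection removes this restriction.

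\begin{Proposition}\label{general}
There are absolute constants $C_1,C$ with the following property. Let $0<\eta\le1$, $1\le D\le p$ and $k=\lceil C_1p\log(2/\eta)\rceil\le N/16$. Let $w$ be a random unit vector in $\R^N$ whose overlap $r_0$ satisfies
\begin{equation}\label{overlap}
\E r_0^{2j}\le(j/k)^j\qquad(1\le j\le D).
\end{equation}
Let $\C\subseteq\Sym^N$ be a semidefinite set of size $M$ such that $w^TQw\ge\eta$ for all $Q\in\C$ and all $w$ in the support. If a Gaussian transformation $A:\R^N\to\R^p$ satisfies $A^TA\in\C$ with probability at least $1/2$, then $D\le C\log(MN/\eta)$.
\end{Proposition}
\noindent\textbf{Proof.} By Carath\'eodory's theorem we may assume that $w$ has finite support, keeping its moments up to order $2D$. Let $\Phi:\R^N\to\R^k$ and $G:\R^k\to\R^p$ be independent Gaussian transformations. The row space of $G\Phi$ is uniformly distributed, so we can couple $A$ to have the same row space. By (\ref{sv}), with probability at least $0.99$,
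$$\|A\|\le2\sqrt{N/p},\qquad\sigma_{\min}(\Phi)\ge\tfrac12\sqrt{N/k},\qquad\sigma_{\min}(G)\ge\tfrac12\sqrt{k/p}.$$
In that case $A^TA\preceq64\,\Phi^TG^TG\Phi$. So with probability at least $0.49$, $G^TG$ belongs to
$$\C_\Phi=\{Q:\ 64\,\Phi^TQ\Phi\in\C+\Sym_+^N\},$$
a semidefinite set of size $M+N$.

Put $y=\Phi w/|\Phi w|$. For fixed $w,w'$, the overlap of $y$ has the form
$$r=\big(r_0|g|+(1-r_0^2)^{1/2}z\big)/|g'|,$$
where each of $g,g'$ is standard Gaussian in $\R^k$ and $z\sim N(0,1)$. The $L_{4j}$-norms of $|g|$, $z$ and $1/|g'|$ are at most $\sqrt{k+4j}$, $\sqrt{4j}$ and $1/\sqrt{k-4j}$. Since $8D\le k$, H\"older's inequality bounds the $L_{2j}$-norm of $r$ by $\sqrt3|r_0|+\sqrt{8j/k}$. By (\ref{overlap}), the mean of $r^{2j}$ over $\Phi,w,w'$ is at most $(25j/k)^j$.

By Markov's inequality, outside a set of $\Phi$ of probability $1/19+1/20<0.11$,
$$\E_{w,w'}r^{2j}\le(500j/k)^j\quad(1\le j\le D),\qquad\E_w|\Phi w|^2\le20 .$$
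Fix such a $\Phi$ for which $G^TG\in\C_\Phi$ has probability at least $1/4$. Condition $w$ on $|\Phi w|^2\le40$, an event of probability at least $1/2$. Then $y^TQy\ge\eta/2560$ for $Q\in\C_\Phi$. If $C_1$ is large enough, Proposition \ref{sphere} applies with $K=2000$ and gives the claim. \qed

\subsection{Low-rank matrices and sparse vectors}

\noindent\textbf{Proof of Theorem \ref{lower}.} Let $U_1\in\R^{m\times s}$ and $U_2\in\R^{n\times s}$ be independent uniformly random matrices with orthonormal columns. Put $w=U_1U_2^T/\sqrt s$. Then $\|w\|_F=1$ and $\|w\|_{s,\ast}=\|w\|_\ast=\sqrt s$. By (\ref{gnum}), every $Q$ in an $(s,\beta)$-condition satisfies $\langle w,Qw\rangle\ge\eta:=s/(4\beta^2)$.

By invariance, $sr_0$ is distributed as the inner product of the top $s\times s$ blocks of $U_1$ and $U_2$. Realize $U_1$ as the polar factor of a standard Gaussian matrix $G_1\in\R^{m\times s}$. Then $\E[G_1\mid U_1]=aU_1$ with $a=\E\|G_1\|_\ast/s$. We have $\E\,\trace(G_1^TG_1)=ms$ and $\E\,\trace\,(G_1^TG_1)^2=ms(m+s+1)\le3m^2s$, so H\"older's inequality gives $a\ge\sqrt{m/3}$. Treat $U_2$ in the same way. By Jensen's inequality, with $g,g'$ independent and standard Gaussian in $\R^{s^2}$,
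$$(\E r_0^{2j})^{1/j}\le\frac9{s^2mn}\big(\E\langle g,g'\rangle^{2j}\big)^{1/j}\le\frac{18j}{mn}\Big(1+\frac{2j}{s^2}\Big).$$
Let $k$ be as in Proposition \ref{general}. It has order $p\tau$, so $k\le mn/36$ if $c$ is small. Then (\ref{overlap}) holds with $D=\lfloor s^2mn/(72k)\rfloor$, and $D\le p$ because $p\ge sn$. If $D=0$ the claim is trivial. Otherwise it follows from Proposition \ref{general}. \qed

For the scheme (\ref{scheme}), no hypothesis on $\beta$ is needed.

\begin{Corollary}
Let $sn\le p\le cmn/\log n$, and let $\T$ be a semidefinite set of size $M$ whose elements satisfy (\ref{scheme}). Suppose that with probability at least $2/3$ a Gaussian transformation $\A$ admits a $\B$ with $I-\B^\ast\A\in\T$. Then
$$\log M\ge c\,\frac{s^2mn}{p\log n}-C\log n .$$
\end{Corollary}
\noindent\textbf{Proof.} By (\ref{sv}), the $p$ singular values of $\A$ are at least $1$ with probability at least $5/6$. Apply Proposition \ref{cover} and Theorem \ref{lower}. \qed

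In particular, with probability at least $1/3$, each of the two conditions of \cite{JKN} fails to certify even $1$-goodness of a Gaussian transformation when $n\le p\le cmn/\log^2n$.

In SSR, define $(s,\beta)$-conditions $\C\subseteq\Sym_+^n$ in the same way, using the $\ell_1$-norm and the sum of the $s$ largest magnitudes in (\ref{gnum}).

\begin{Corollary}
Let $\sqrt s\le\beta<\infty$, $\tau=\log(2\beta/\sqrt s)$ and $s\le p\le cn/\tau$. If an $(s,\beta)$-condition of size $M$ for SSR accepts a Gaussian $p\times n$ matrix with probability at least $1/2$, then $\log M\ge cs^2/(p\tau)-C\log(n\beta)$.
\end{Corollary}
\noindent\textbf{Proof.} Take $s$ disjoint groups of $\lfloor n/s\rfloor$ coordinates. Let $w$ have one entry $\pm1/\sqrt s$ in each group, with independent uniform positions and signs. Then $sr_0$ is a sum of independent centered variables bounded by $1$, of total variance at most $2s^2/n$. Bernstein's inequality gives $(\E r_0^{2j})^{1/j}\le Cj(1/n+j/s^2)$. Apply Proposition \ref{general} with $\eta=s/(4\beta^2)$ and $D=\lfloor cs^2/k\rfloor$. \qed

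In this range, polynomial $M$ and $\beta$ therefore force $s=O(\sqrt p\log n)$.

\section{Computing matching bounds on the $G$-number}

We now show that the ratio $s^2mn/p$ in Theorem \ref{lower} is the right one.

\begin{Theorem}\label{upper}
There is an absolute constant $C$ with the following property. If $p\ge Csn$, some $(s,2\sqrt s)$-condition accepts a Gaussian transformation with probability at least $9/10$ and has size $M$ with
$$\log M\le C\,(1+s^2mn/p)\log^2n .$$
If also $p\le s^2n$, one can take $\log M\le C(s^2mn/p+\log n)$.
\end{Theorem}

The first construction below follows the lazy algorithm of Koiran and Zouzias \cite{KZ}. The second uses symmetric tensor powers, as in the spectral methods of \cite{WEM,Ha} for tensor principal component analysis.

\vskip2mm\noindent\textbf{Proof.} For $Q\succeq0$ put $T=Q-I$. Let $\omega_k(T)$ be the maximum of $|\langle X,TX'\rangle|$ over $X,X'$ of rank at most $k$ and Frobenius norm at most $1$. Splitting a singular value decomposition into groups of $k$ terms shows that the restricted isometry constant of $Q^{1/2}$ satisfies
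$$\delta_{2s}\le\lceil2s/k\rceil\,\omega_k(T).$$
By \cite[Theorem 6.1]{KTX}, $\delta_{2s}\le1/3$ implies $\hat\gamma_s(Q^{1/2},2\sqrt s)<1/2$. It therefore suffices to certify $Q\succeq0$ and $\omega_k(T)\le k/(9s)$ for some $k\le s$.

\emph{First construction.} For $U,U'\in\R^{m\times k}$, let $T_{U,U'}$ be the matrix of the form $(Y,Y')\mapsto\langle UY,T(U'Y')\rangle$ on $\R^{k\times n}$. Then $\omega_k(T)$ is the maximum of $\|T_{U,U'}\|$ over the unit ball of the operator norm. Take a $\frac14$-net of this ball with at most $9^{mk}$ points. By bilinearity, $\omega_k(T)$ is at most twice the maximum over the net. We require $\|T_{U,U'}\|\le k/(18s)$ for all $U,U'$ in the net. The size is at most $mn+2nk\cdot81^{mk}$.

Each pair $U,U'$ involves $\A$ only on a subspace of dimension at most $2nk$. By (\ref{sv}) and a union bound, all the norms $\|T_{U,U'}\|$ are at most $C\sqrt{nk/p}$ with probability at least $9/10$. So we may take $k=\lceil C's^2n/p\rceil$, which is at most $s$. This gives
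\begin{equation}\label{net}
\log M\le C(m+s^2mn/p+\log n),
\end{equation}
and proves the second claim.

\emph{Second construction.} Let $d=\lceil C''(s^2mn/p)\log n\rceil$, with $C''$ large. If $d>m$, the first claim follows from (\ref{net}). Assume $d\le m$. Let $\mathcal H_d$ be the tensor product of the $d$th symmetric powers of $\R^m$ and $\R^n$. For a matrix position $e=(a,b)$, let $F_e:\mathcal H_d\to\mathcal H_{d-1}$ set one index of the first tensor to $a$ and one index of the second to $b$. Then
$$\sum_eF_e^TF_e=I,\qquad\sum_eF_eF_e^T=vI,\qquad1\le v=\frac{(m+d-1)(n+d-1)}{d^2}\le\frac{4mn}{d^2}.$$
Define $\mathcal K(T)=\sum_{e,f}T_{ef}\,F_e\otimes F_f^T$. For unit vectors $x,z$, the map $F_e$ sends $x^{\otimes d}\otimes z^{\otimes d}$ to $(xz^T)_e\,x^{\otimes(d-1)}\otimes z^{\otimes(d-1)}$. Hence $\omega_1(T)\le\|\mathcal K(T)\|$. We require $\|\mathcal K(T)\|\le1/(9s)$. The logarithm of the size is at most $L:=Cd\log n$.

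It remains to check acceptance. Write $\A^\ast\A=p^{-1}\sum_ig_ig_i^T$ with $g_i$ standard Gaussian. Put
$$F(g)=\sum_eg_eF_e,\qquad H=\sum_iF(g_i)^TF(g_i),\qquad H'=\sum_iF(g_i)F(g_i)^T,$$
and $\psi=\E\max\{v\|H\|,\|H'\|\}$. Each of $H-pI$, $H'-pvI$ and $p\mathcal K(T)$ has the form $\sum(z_jz_l-\delta_{jl})P_{jl}$ with $z$ standard Gaussian. Subtracting an independent copy and rotating the pair by $45$ degrees gives
$$\E\Big\|\sum(z_jz_l-\delta_{jl})P_{jl}\Big\|\le2\,\E\Big\|\sum z_jz_l'P_{jl}\Big\| .$$
Given $z$, we use the inequality \cite[Theorem 4.1.1]{Tr}, valid for $d_1\times d_2$ matrices $P_l$:
$$\E\Big\|\sum z_l'P_l\Big\|\le\Big(2\log(d_1+d_2)\max\Big\{\Big\|\sum P_lP_l^T\Big\|,\Big\|\sum P_l^TP_l\Big\|\Big\}\Big)^{1/2}.$$
In each of the three cases, one of the two norms on the right is at most $v\|H\|$ and the other is at most $\|H'\|$. So the three matrices have expected norm at most $C\sqrt{L\psi}$. The first two bounds give $\psi\le pv+Cv\sqrt{L\psi}$, and hence $\psi\le C(pv+v^2L)$. The third then gives
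$$\E\|\mathcal K(T)\|\le C\big(\sqrt{vL/p}+vL/p\big).$$
Since $vL/p\le C/(C''s^2)$, this is at most $1/(90s)$ for large $C''$. Markov's inequality completes the proof. \qed

Theorems \ref{lower} and \ref{upper} give (\ref{law}). For $m=n$ large, $\beta=2\sqrt s$ and $Csn\le p\le\min\{s^2n,cn^2\}$, they match without logarithmic losses: the least size is $\exp(\Theta(s^2n^2/p))$.

\section{Conclusion}

A Gaussian transformation becomes $s$-good at order $sn$ measurements. In the range $p\le cmn/\log n$, a semidefinite condition with polynomial size and polynomial noise amplification needs order $s^2mn/\log^2n$ measurements to certify this. Under the HPC Conjecture, for $m=n$, no polynomial-time algorithm can certify it in the range of Theorem \ref{hpc}(i).

Two questions remain open. For $1$-goodness with no stability requirement, our reduction reaches only $p=n^{4/3-\epsilon}$, while Theorem \ref{lower} suggests hardness up to $n^{2-\epsilon}$. Also, Theorem \ref{lower} needs a bound on $\beta$, and we do not know whether it holds for semidefinite conditions that guarantee only $\hat\gamma_s(\A)<1/2$.

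\end{document}
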